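# When Does Rigidity Maintenance Prevent Incorrect Shapes in Distance-Based Formation Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance-based formation controller regulates only edge lengths, so it may settle on an incorrect shape that has the correct lengths. Prescribed performance and rigidity maintenance designs keep the formation infinitesimally rigid, which excludes this failure in simple examples. This paper determines all undirected rigid graphs for which it does so in the plane. For motions that can be joined to the target through infinitesimally rigid configurations, small edge errors certify the shape of almost every target if and only if the graph is globally rigid or triangle-decomposable. Every other rigid graph has an open set of targets from which the formation can reach an incorrect shape without losing infinitesimal rigidity. If the graph is minimally rigid, this can happen while no three agents become collinear and the rigidity eigenvalue never drops below its value at the target. Under the prescribed performance law with fixed parameters, arbitrarily small disturbances of finite duration produce such transitions for suitable targets. In three dimensions the question is settled for the graphs of triangulated convex polyhedra, where the certificate holds exactly for the stacked ones.

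## 1 Introduction

Formation control asks a team of agents to assume a prescribed shape using local measurements. In the distance-based approach, the shape is encoded by the edge lengths of a rigid graph, and no common coordinate frame is needed [1–3]. The drawback is that edge lengths rarely determine a shape uniquely. All distance errors can therefore vanish at an incorrect formation.

Mehdifar, Bechlioulis, Hashemzadeh and Baradarannia [4] addressed this difficulty with prescribed performance control (PPC) [5]. Their law confines each distance error to a shrinking funnel despite bounded disturbances. They show that sufficiently narrow funnels keep the formation infinitesimally rigid, and they argue that the constrained transient prevents convergence to incorrect shapes. A PPC design for higher-order agents appears in [6]. A second line of work maintains infinitesimal rigidity directly, by keeping a rigidity eigenvalue above a threshold [7] or through a barrier function [8]. A third adds signed areas to the distance constraints on triangulated graphs [9,10].

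Near a given target, correctness of the shape follows from the inverse function theorem, and explicit local bounds are available [11]. Away from the target, one relies on the picture of a flip: an agent must cross the line through two others, and infinitesimal rigidity is lost at the crossing. If this picture were always valid, keeping the formation rigid would suffice, however large the transient.

The kinematics literature shows that it is not always valid. Certain parallel manipulators change assembly mode without meeting a singularity [12], and this is explained by cusps of their kinematic maps [13]. Those results concern particular mechanisms, whose graphs are the triangular prism and the octahedron. For general Assur graphs, Servatius, Shai and Whiteley [14] construct singular realizations, but a singularity alone does not allow such a change. To the best of our knowledge, the graphs that allow it have not been characterized.

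In this paper, we characterize them in the plane. The answer involves the triangle-decomposable graphs of computer-aided design [15,16]. These graphs also appear in work on solving the distance equations by radicals [17,18], which is a question about field extensions, whereas ours concerns real continuous motions. The contributions are as follows.

- A rigid graph in the plane has the property that infinitesimal rigidity protects almost every target exactly when it is globally rigid or triangle-decomposable (Theorem 1). Sufficiency is elementary. The main work is necessity, which covers both minimally rigid and redundant graphs.
- Every minimally rigid graph in the plane that is not triangle-decomposable has a real cusp. For an open set of targets, neither a threshold on the rigidity eigenvalue that admits the target nor the signs of all triangle areas can exclude an incorrect shape.
- On every graph outside the two classes, small disturbances can drive the PPC law of [4] from the correct shape to an incorrect one, for suitable targets (Corollary 1).
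- In three dimensions, the corresponding classification is obtained for maximal planar graphs (Theorem 2).

The cusps are found by shrinking two well-chosen edges until the distance equations reduce to intersecting a circle with an ellipse. Specializing edges to zero length was used for a different purpose in [17].

Section 2 collects background and technical lemmas, and Section 3 states the problem. Section 4 proves the planar results and Section 5 the three-dimensional extension. Section 6 gives exact examples, and Section 7 concludes.

**Notations:** The Euclidean norm is $\|\cdot\|$, and $x\cdot y$ is the inner product. For $G=(V,E)$ and $X\subseteq V$, the induced subgraph is $G[X]$ and its number of edges is $i(X)$. The graphs $G+ab$, $G-ab$ and $G/ab$ are obtained by adding $ab$, deleting $ab$, and identifying $a$ with $b$. Subscripts on a function $f$ denote partial derivatives.

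## 2 Preliminaries

### 2.1 Graphs and Rigidity

Let $G=(V,E)$ be an undirected graph with $n$ vertices, and let $p\in\mathbb R^{mn}$ be a configuration, where $m\in\{2,3\}$. The edge function and the rigidity matrix are

$$\Phi_G(p)=\big(\|p_i-p_j\|^2\big)_{ij\in E},\qquad R(p)=\tfrac12 D\Phi_G(p).$$

Two configurations are *equivalent* if $\Phi_G$ agrees on them, and *congruent* if an isometry maps one to the other. The set of configurations congruent to $p$ is $\mathrm{Iso}(p)$. A *flex* is a vector in $\ker R(p)$. It is *trivial* if it is induced by a rigid motion.

Put $N=mn-m(m+1)/2$. The framework $(G,p)$ is *infinitesimally rigid* if $\operatorname{rank}R(p)=N$. Such configurations form an open set $\mathcal I(G)$, which is invariant under invertible affine maps of $\mathbb R^m$. The graph is *rigid* if $\mathcal I(G)\neq\emptyset$, and *minimally rigid* if also $|E|=N$. In the latter case, the *rigidity eigenvalue* is $\lambda(p)=\lambda_{\min}(R(p)R(p)^T)$. The graph is *globally rigid* if, for generic $p$, every configuration equivalent to $p$ is congruent to it.

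A *shape* is a configuration modulo orientation-preserving isometries. Near a configuration of affine dimension at least $m-1$, shapes form an $N$-dimensional manifold. In the plane, coordinates are obtained by fixing one vertex at the origin and another on the positive first axis. The function $\Phi_G$ induces a map $F_G$ on shapes, with $\operatorname{rank}DF_G=\operatorname{rank}R$. In particular, two equivalent configurations close to a point of $\mathcal I(G)$ are congruent.

A *2-separation* of $G$ is a pair $(V_1,V_2)$ with $V_1\cup V_2=V$, $|V_1\cap V_2|=2$, $|V_1|,|V_2|\ge3$, and no edge between $V_1\setminus V_2$ and $V_2\setminus V_1$. We use the following known facts for $m=2$.

**(F1)** [19] The minimally rigid graphs are the *Laman graphs*: $|E|=2n-3$ and $i(X)\le 2|X|-3$ whenever $|X|\ge2$. Sets attaining equality are *tight*. If two tight sets share at least two vertices, their union and intersection are tight and no edge joins their differences. Laman graphs with $n\ge3$ are 2-connected. A vertex $i$ of degree three has nonadjacent neighbors $j,k$ such that $G-i+jk$ is Laman.

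**(F2)** [20] The rigidity matroid is the row matroid of $R$ at a generic configuration. Its circuits are rigid graphs. Its connected components, the *M-components*, partition $E$, and the union of a basis of each is a basis of $E$. An M-component with more than one edge is an induced subgraph with at least four vertices, and it remains rigid after deleting any edge. If $H$ is M-connected and has a 2-separation with $V_1\cap V_2=\{a,b\}$, then both graphs $H[V_k]+ab$ are M-connected.

**(F3)** [20,21] A 3-connected M-connected graph is globally rigid. It can be built from $K_4$, through graphs of the same kind, by edge additions and 1-extensions. A *1-extension* deletes an edge $ab$ and adds a vertex adjacent to $a$, $b$ and a third vertex $c$.

**(F4)** [22] A graph $G$ has an infinitesimally rigid realization with $p_c=p_d$ if and only if $G-cd$ and $G/cd$ are both rigid.

**Definition 1** [15,16]. A single edge is *triangle-decomposable*. So is the union of three triangle-decomposable graphs, called its *parts*, that pairwise share exactly one vertex, provided the three shared vertices, called *hinges*, are distinct. This class is denoted by $\mathcal T$.

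A graph in $\mathcal T$ has $2n-3$ edges, and a full decomposition of it has $n-2$ triples of hinges.

### 2.2 Technical Lemmas

The first lemma is a form of the standard fact on pinned frameworks (cf. [14]). It allows the pins to be in special position.

**Lemma 1.** *Let $G$ be Laman and let $X$ be a tight set placed at distinct points of the plane. Let $R_X$ be the square submatrix of $R$ whose rows are the edges not induced by $X$ and whose columns correspond to $V\setminus X$. Then $R_X$ is invertible for almost every placement of $V\setminus X$.*

**Proof.** It suffices to find one such placement. We use induction on $|V\setminus X|$. There are $2|V\setminus X|$ edges not induced by $X$, and at least one has an end in $X$. Hence some $i\notin X$ has degree two or three. In the first case, delete $i$, apply induction, and place $i$ off the line through its neighbors.

In the second case, take $j,k$ from (F1). They are not both in $X$, because $X$ is tight. By induction, $G-i+jk$ has a suitable placement in which the three neighbors of $i$ are not collinear. Put $p_i$ at the midpoint of $p_j$ and $p_k$. A flex of $G$ that vanishes on $X$ then satisfies the constraint of the edge $jk$. It therefore vanishes on $V\setminus\{i\}$, and consequently at $i$. ∎

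The following singularity is Whitney's cusp [23], with additional parameters.

**Definition 2.** A smooth map between $N$-dimensional manifolds has a *cusp* at a point if, in suitable coordinates centered at that point and its image, it has the form $(s,y)\mapsto(f(s,y),y)$, with $s\in\mathbb R$ and

$$f_s=f_{ss}=0,\qquad f_{sss}>0,\qquad f_{sy_1}>0\quad\text{at the origin.}\tag{1}$$

It is enough to have $f_{sss}\neq0$ and $\nabla_yf_s\ne0$, since coordinates can be reordered and reversed. A minimally rigid graph is *cuspidal* if $F_G$ has a cusp at a configuration that affinely spans $\mathbb R^m$ and has no three collinear points.

**Lemma 2.**

*(i) If $F_1$ has a cusp at $x$ and $D_wF_2(x,w)$ is invertible, then $(F_1(x),F_2(x,w))$ has a cusp at $(x,w)$.*

*(ii) If smooth maps $F_\varepsilon$ converge to $F_0$ in $C^4$ near a cusp of $F_0$, then for small $\varepsilon$ they have cusps that converge to it.*

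**Proof.** For (i), use $F_2$ as a coordinate in place of $w$.

For (ii), use $s$ and the last $N-1$ components of $F_\varepsilon$ as coordinates. The first component then converges to $f$ in $C^4$. By (1), the Jacobian of $(f_s,f_{ss})$ with respect to $(s,y_1)$ is invertible. Hence the common zero of these two functions persists, and so do the strict inequalities. ∎

**Lemma 3.** *Let $h$, $z$, $z'$ be smooth maps from an $N$-dimensional manifold to $\mathbb R^{N-2}$, $\mathbb R^2$, $\mathbb R^2$, all vanishing at a point $o$. Assume that at $o$:*

1. *$dz$ and $dz'$ restrict to isomorphisms from $\ker dh$ onto $\mathbb R^2$;*
2. *$L=dz'\circ(dz|_{\ker dh})^{-1}$ is not a multiple of an orthogonal matrix;*
3. *$d(z,z')$ has rank four.*

*Then $(h,\|z\|^2,\|z'\|^2)$ has cusps $o_\varepsilon\to o$ at which $z/\varepsilon\to\zeta\ne0$ and $z'/\varepsilon\to\zeta'\neq0$. The vectors $\zeta,\zeta'$ can be chosen to avoid any finite set of lines through the origin.*

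**Proof.** By condition 1, $(h,z)$ is a coordinate system, and $z'=Lz+Bh$ up to second-order terms. By condition 3, $B$ has rank two. After a linear change of $h$, we may write $h=(u,k)$ with $Bh=u$. After orthogonal changes of $z$ and $z'$, we may assume $L=\operatorname{diag}(\alpha,\beta)$ with $\alpha>\beta>0$.

Rescale $u,k,z$ by $\varepsilon$, and rescale the components of the map accordingly. As $\varepsilon\to0$, the map converges, with all derivatives on compact sets, to

$$F_0(z,u,k)=\big(u,\ k,\ \|z\|^2,\ \|Lz+u\|^2\big).$$

Use polar coordinates for $z$. On the unit circle $z=(\cos s,\sin s)$, the last component is

$$f=c(u)+\tfrac{\kappa}{2}\cos2s+g(s),\qquad g(s)=2\alpha u_1\cos s+2\beta u_2\sin s,$$

where $\kappa=\alpha^2-\beta^2>0$ and $c(u)$ does not depend on $s$.

Fix $s_0\in(0,\pi/2)$. The pair $(g'(s_0),g''(s_0))$ is an invertible linear function of $u$. We can therefore choose $u$ so that $f_s=f_{ss}=0$ at $s_0$, and we have $\nabla_uf_s\ne0$. Since $g'''=-g'$ and $g'(s_0)=\kappa\sin2s_0$,

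$$f_{sss}=4\kappa\sin2s_0-g'(s_0)=3\kappa\sin2s_0>0.$$

Thus $F_0$ has a cusp, and Lemma 2(ii) applies.

Here $\zeta=(\cos s_0,\sin s_0)$ and $\zeta'=L\zeta+u$. If $\zeta'$ were zero, $f_{ss}$ would be positive. The equation $f_s=0$ makes $\zeta'$ parallel to $(\beta\cos s_0,\alpha\sin s_0)$. Both directions depend injectively on $s_0$, which proves the last assertion. ∎

## 3 Problem Statement

Consider $n\ge3$ agents with dynamics

$$\dot q_i=u_i+\delta_i(t),\qquad q_i\in\mathbb R^m,\tag{2}$$

where the disturbances $\delta_i$ are bounded and piecewise continuous. Let $G$ be rigid and let $q^*\in\mathcal I(G)$ be the target. For $ij\in E$, define

$$\eta_{ij}=\|q_i-q_j\|^2-\|q_i^*-q_j^*\|^2.$$

The PPC law of [4] is designed to enforce $-\underline b_{ij}\rho_{ij}(t)<\eta_{ij}<\overline b_{ij}\rho_{ij}(t)$. Here $\underline b_{ij},\overline b_{ij}>0$, and the smooth function $\rho_{ij}$ decreases to a positive limit. With $\hat\eta_{ij}=\eta_{ij}/\rho_{ij}$ and a positive diagonal gain $K$, the law is

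$$u=-R^T\xi K\sigma,\qquad \sigma_{ij}=\frac12\ln\frac{1+\hat\eta_{ij}/\underline b_{ij}}{1-\hat\eta_{ij}/\overline b_{ij}},\qquad \xi=\operatorname{diag}\Big(2\frac{\partial\sigma_{ij}}{\partial\eta_{ij}}\Big).\tag{3}$$

Call the connected component of $\mathcal I(G)$ that contains $q^*$ the *chamber* of $q^*$. A trajectory that starts in the chamber stays there exactly as long as it remains infinitesimally rigid.

**Definition 3.** The target $q^*$ is *protected* if, for every $\varepsilon>0$, there is $\nu>0$ such that every $q$ in its chamber with $\|\eta\|\le\nu$ satisfies $\operatorname{dist}(q,\mathrm{Iso}(q^*))\le\varepsilon$.

Suppose the target is protected and the formation starts in its chamber. Then any controller that maintains infinitesimal rigidity and achieves $\eta\to0$ also achieves the correct shape. A small steady-state bound on $\eta$ likewise gives a small shape error. Neither conclusion requires a small transient.

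***Objective:*** Determine the rigid graphs for which almost every target is protected.

## 4 Analysis of Planar Formations

Throughout this section $m=2$, except that Lemma 6 also covers $m=3$.

### 4.1 Triangle-Decomposable Graphs

The next lemma formalizes the familiar fact that these graphs are realized by choosing an orientation for each triple of hinges.

**Lemma 4.** *Let $G\in\mathcal T$ with $n\ge3$, and fix a full decomposition. Then $p\in\mathcal I(G)$ if and only if no triple of hinges is collinear. Every target in $\mathcal I(G)$ is protected.*

**Proof.** Since $|E|=2n-3$, infinitesimal rigidity is equivalent to independence of the rows of $R$. It is therefore inherited by the three parts.

Suppose the parts are infinitesimally rigid. A flex moves them with angular velocities $\theta_1,\theta_2,\theta_3$. Let $z_1,z_2,z_3$ be the corresponding directed sides of the hinge triangle, so that $\sum z_k=0$. A triple of angular velocities comes from a flex exactly when $\sum\theta_kz_k=0$, and the flex is trivial exactly when the $\theta_k$ are equal. Thus a nontrivial flex exists exactly when the hinges are collinear. The first assertion follows by induction.

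The signed areas of the hinge triples consequently have constant signs on a chamber. Take a sequence in the chamber of $q^*$ with $\eta\to0$. Up to translations it is bounded, so let $\bar q$ be a limit point. Then $\bar q$ is equivalent to $q^*$, and each of its hinge areas is zero or has the same sign as in $q^*$.

We show by induction that $\bar q$ has the shape of $q^*$. Each part does, so the two hinge triangles have equal side lengths. The triangle in $\bar q$ is therefore nondegenerate and has the correct orientation. After a rigid motion the hinges coincide. Each part then coincides as well, since it contains two distinct hinge points. This proves protection. ∎

**Lemma 5.** *Let $G\in\mathcal T$.*

*(i) Replacing an edge $ab$ by a graph in $\mathcal T$ attached at $a$ and $b$ gives a graph in $\mathcal T$.*

*(ii) If $X\subsetneq V$ is tight, some nonempty set $W\subseteq V\setminus X$ has at most two neighbors outside $W$.*

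**Proof.** Part (i) is immediate by induction on the decomposition.

For (ii), suppose first that $X$ lies in one part. The set of vertices outside that part can serve as $W$.

Otherwise, $G[X]$ is 2-connected and has edges in two parts. A cycle through two such edges passes through all three hinges, so $X$ contains them. Let $x_1,x_2,x_3\ge2$ be the numbers of vertices of $X$ in the parts. Then

$$2|X|-3=i(X)\le\sum_k(2x_k-3)=2|X|-3.$$

Thus $X$ meets every part in a tight set. Apply induction to a part not contained in $X$. The resulting set $W$ avoids the hinges, so it has no neighbors in the other parts outside that part. ∎

### 4.2 Cusps of Minimally Rigid Graphs

We first show how a cusp produces an incorrect shape.

**Lemma 6.** *Let $m\in\{2,3\}$, and let $G$ be cuspidal at $p^\circ$. Every neighborhood $U$ of $p^\circ$ contains a nonempty open set of targets $q^*$ with the following property. A piecewise smooth path in $U$ joins $q^*$ to an equivalent, noncongruent configuration. Along this path no three agents are collinear, and $\lambda(q)\ge\lambda(q^*)>0$.*

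**Proof.** Shrink $U$ so that it contains no configuration with three collinear points, and so that the signed volume of some $m$-simplex has constant nonzero sign on it. Distinct shapes in $U$ are then noncongruent.

Use the coordinates of Definition 2. The matrix $RR^T$ has a simple zero eigenvalue at $p^\circ$, and its determinant is $f_s^2$ times a positive smooth function. Hence $\lambda=\mu^2$, where $\mu=cf_s$ and $c>0$ is smooth. By (1), we can choose a small closed coordinate box on which $f_{sss}>0$ and $\mu_{y_1}>0$.

The function $f_s(\cdot,0)$ is strictly convex and has minimum zero at $s=0$. Thus $f(\cdot,0)$ is strictly increasing and $\mu(\cdot,0)\geq 0$. On the top face of the box, where $y_1$ is largest, we therefore have $\mu\ge\mu_0>0$, provided the remaining coordinates of $y$ are small.

Put $y^\tau=(-\tau,0,\dots,0)$, with $\tau>0$ small. The function $f_s(\cdot,y^\tau)$ is negative at $0$ and has one zero on each side of $0$. Both zeros tend to $0$ with $\tau$. So $f(\cdot,y^\tau)$ increases, decreases, and then increases again.

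A value strictly between its local extrema is attained at points $s_-<s_+$ on the two increasing branches. These points also tend to $0$, because $f(\cdot,0)$ is strictly increasing. For small $\tau$, we have $0<\mu(s_\pm,y^\tau)<\mu_0$.

The map $F_G$ is a local diffeomorphism at both points. Hence there is a diffeomorphism $\iota$ between neighborhoods of them that preserves $F_G$, and in particular preserves $y$. Join a point to its image under $\iota$ in three steps: raise $y_1$ to the top face, change $s$, and lower $y_1$ again. Along this path, $\mu$ is at least the smaller of its two endpoint values.

If $\mu<\mu\circ\iota$ somewhere, take the targets in the open set where this holds. Otherwise, take them in the second neighborhood and reverse the paths. Applying rigid motions close to the identity gives an open set of configurations. ∎

To construct cusps, call a maximal proper tight set of a Laman graph a *body*. A body with two vertices is a *bar*.

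**Lemma 7.** *Let $G$ be a 3-connected Laman graph with $n\ge4$, and suppose every proper tight set induces a graph in $\mathcal T$. Then $G$ has two disjoint bars.*

**Proof.** Suppose distinct bodies $X,Y$ share at least two vertices. By (F1) and maximality, $X\cup Y=V$, the set $X\cap Y$ is tight, and no edge joins $X\setminus Y$ to $Y\setminus X$. Apply Lemma 5(ii) to $G[X]$ and $X\cap Y$. The resulting set $W$ is separated from $Y\setminus X$ by at most two vertices, contrary to 3-connectivity.

Thus bodies share at most one vertex, and their edge sets partition $E$. Let there be $b$ bodies, of which $\beta$ are bars. Let $k_v$ be the number of bodies containing $v$, and let $P=\{v:k_v\ge2\}$. Summing $2|X|-3$ over the bodies gives

$$\sum_{v\in P}(2k_v-2)=3b-3.$$

By 3-connectivity, each bar contains two vertices of $P$, and each other body contains at least three. Hence $\sum_{v\in P}k_v\ge3b-\beta$. Subtracting yields

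$$\sum_{v\in P}(k_v-2)\le\beta-3.$$

It follows that $\beta\ge3$ and that $k_v<\beta$ for every $v$. So the bars do not all share one vertex. No three bars form a triangle, since a triangle would be a larger proper tight set. Pairwise intersecting edges form a star or a triangle, so two of the bars are disjoint. ∎

**Lemma 8.** *A Laman graph with two disjoint bars is cuspidal.*

**Proof.** Let the bars be $ab$ and $cd$. By the definition of a bar,

$$i(X)\le2|X|-4\quad\text{if }\{a,b\}\subsetneq X\subsetneq V\text{ or }\{c,d\}\subsetneq X\subsetneq V.\tag{4}$$

*Phase I: the contracted graphs are rigid.* By (4), the graph $G_1=(G-cd)/ab$ satisfies the Laman inequalities. It has $2n-5$ edges on $n-1$ vertices, so it is Laman.

Consider the multigraph $G_2=G_1/cd$, and call its two contracted vertices $x$ and $x'$. A set $X$ with $|X|\ge2$ that contains at most one of them spans at most $2|X|-3$ edges, again by (4). Therefore every circuit of $G_2$, including any parallel pair, contains both $x$ and $x'$.

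Circuits are rigid, so their union is rigid on its vertex set $X$. This set spans at most $2(|X|+2)-3-2=2|X|-1$ edges of $G_2$. Hence the nullity of the edge set of $G_2$ is at most two. Its rank is at least $2n-7=2(n-2)-3$, so $G_2$ is rigid.

By (F4), $G_1$ has an infinitesimally rigid realization with $p_c=p_d$. The same argument applies with the two bars interchanged. Choose a configuration $p$ that is generic subject to $p_a=p_b$ and $p_c=p_d$. Both rigidity statements hold at $p$, and no three of its $n-2$ distinct points are collinear.

*Phase II: the linear map.* Let $\mathcal N$ be the space of flexes of $(G-ab-cd,p)$ modulo trivial flexes. Counting edges gives $\dim\mathcal N\ge2$. Because the endpoints coincide, the maps

$$v\mapsto v_a-v_b,\qquad v\mapsto v_c-v_d$$

are well defined on $\mathcal N$. A flex with $v_a=v_b$ is a flex of $G_1$ and is therefore trivial. So the first map is an isomorphism onto $\mathbb R^2$, and by symmetry so is the second. Let $L$ be the resulting invertible map $v_a-v_b\mapsto v_c-v_d$.

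We may assume that $L$ is not a multiple of an orthogonal matrix. To see this, use the classical projective invariance of flexes [24]. Put $p_a=0$, take a small vector $\ell$, and define

$$s_i=1+\ell\cdot p_i,\qquad \tilde p_i=\frac{p_i}{s_i},\qquad \tilde v_i=\frac{v_i+(v_i\cdot p_i)\ell}{s_i}.$$

For all pairs $i,j$, direct expansion gives

$$(\tilde p_i-\tilde p_j)\cdot(\tilde v_i-\tilde v_j)=\frac{(p_i-p_j)\cdot(v_i-v_j)}{s_is_j}.$$

Thus $\tilde p$ retains all the properties of $p$ used above, while $L$ is replaced by $s_c^{-1}(I+\ell p_c^T)L$. If $L$ is a multiple of an orthogonal matrix, take $\ell=tp_c$ with small $t>0$. The new map is then not such a multiple.

*Phase III: the cusp.* Use shape coordinates with $p_a=0$ and $p_c$ on the positive first axis. Let $h$ be $\Phi_{G-ab-cd}$ minus its value at $p$. Let $z$ and $z'$ be the edge vectors of $ab$ and $cd$.

Phase II gives conditions 1 and 2 of Lemma 3. Condition 3 holds because the positions of $b$ and $d$ are free coordinates. Up to a constant, $F_G=(h,\|z\|^2,\|z'\|^2)$, so $F_G$ has cusps arbitrarily close to $p$.

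Choose $\zeta$ not parallel to any nonzero $p_j-p_a$, and $\zeta'$ not parallel to any nonzero $p_j-p_c$. For small $\varepsilon$, the cusp configuration then has no three collinear points. ∎

**Proposition 1.** *Every Laman graph outside $\mathcal T$ is cuspidal.*

**Proof.** We use induction on $n$. Note that $n\ge4$, since smaller Laman graphs belong to $\mathcal T$.

Suppose some proper tight set $X$ induces a graph outside $\mathcal T$. By induction, $G[X]$ is cuspidal. Place $X$ at its cusp and place the other vertices generically. Lemmas 1 and 2(i) show that $G$ is cuspidal.

We may now assume that all proper tight sets induce graphs in $\mathcal T$. If $G$ is 3-connected, Lemmas 7 and 8 finish the proof.

Otherwise, take a 2-separation with $V_1\cap V_2=\{a,b\}$. Counting edges shows that at least one side is tight, say $V_2$. If $ab\in E$, both sides are tight. If $ab\notin E$, then $i(V_1)=2|V_1|-4$, and no tight subset of $V_1$ contains both $a$ and $b$, since its union with $V_2$ would span too many edges.

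In both cases $G'=G[V_1]+ab$ is Laman, and $H=G[V_2]$ belongs to $\mathcal T$. By Lemma 5(i), $G'\notin\mathcal T$, so $G'$ is cuspidal by induction.

Place $V_1$ at its cusp, with $p_a=0$ and $p_b=(r,0)$. Choose the positions $w$ of $V_2\setminus\{a,b\}$ generically. Then $F_H$ is a local diffeomorphism in the coordinates $(r^2,w)$. Composing the corresponding components of $F_G$ with $F_H^{-1}$ turns $F_G$ into $(F_{G'},w)$. Lemma 2(i) applies, and no three points are collinear. ∎

### 4.3 Graphs with Redundant Edges

Redundant graphs fail for a different reason: a redundant subgraph can pass to its mirror image without losing infinitesimal rigidity.

**Lemma 9.** *Let $B$ be 3-connected and M-connected, with $k$ vertices. Then $Z(B)=\mathbb R^{2k}\setminus\mathcal I(B)$ has dimension at most $2k-2$.*

**Proof.** We follow the construction in (F3). The set $Z(K_4)$ consists of collinear configurations and has dimension six. Adding an edge cannot enlarge $Z$.

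Let $B$ arise from $B'$ by a 1-extension on $a,b,c$, with new vertex $i$. Write a configuration as $(p',p_i)$. Let $Y_1$ be the set of $p'$ that lie in $Z(B')$ or in which two of $a,b,c$ coincide. By induction, $Y_1$ has codimension at least two.

Let $Y_2$ be the set of $p'$ that lie in $Z(B'-ab)$ or in which $a,b,c$ are collinear. It has codimension at least one, because $B'-ab$ is rigid. If $p'\notin Y_2$, every choice of $p_i$ makes $B$ infinitesimally rigid.

It remains to show that, for $p'\in Y_2\setminus Y_1$, at least one $p_i$ does so. The other choices then lie in an algebraic set of dimension at most one, and the dimension bound follows.

This is clear if $B'-ab$ is infinitesimally rigid at $p'$. Otherwise it has a nontrivial flex $v$, unique up to scaling and trivial flexes, and

$$(p_a-p_b)\cdot(v_a-v_b)\ne0.\tag{5}$$

If $a,b,c$ are not collinear, put $p_i$ at the midpoint of $p_a$ and $p_b$. By (5), $v$ does not extend to $i$, and $B$ is infinitesimally rigid.

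If they are collinear, choose the origin so that $p_j=t_je$ for $j\in\{a,b,c\}$, where $e$ is a unit vector and the $t_j$ are distinct. Take $\alpha\ne0$ with $\sum\alpha_j=\sum\alpha_jt_j=0$. Suppose $v$ extends to $i$ for every $p_i$ off the line. Combining the three edge constraints gives $\sum\alpha_j(p_i-p_j)\cdot v_j=0$ for all such $p_i$.

Hence the numbers $w_j=e\cdot v_j$ satisfy $\sum\alpha_jw_j=\sum\alpha_jt_jw_j=0$. The first equation gives $w_j=c_0+c_1t_j$. The second gives $c_1=0$, since $\sum\alpha_jt_j^2\ne0$ by the Vandermonde determinant. This contradicts (5). Thus some $p_i$ off the line makes $B$ infinitesimally rigid. ∎

**Proposition 2.** *Let $G$ be rigid but neither minimally rigid nor globally rigid. There is a configuration $p^\circ$ of distinct points with the following property. Every neighborhood $U$ of $p^\circ$ contains a nonempty open set of targets, each joined by a piecewise smooth path in $U\cap\mathcal I(G)$ to an equivalent, noncongruent configuration.*

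**Proof.** *Phase I: the subgraph to be reflected.* Let $H$ be an M-component with more than one edge. If $H$ is 3-connected, put $B=H$ and $V_1=V(H)$, choose two of its vertices $a,b$, and put $V_2=\{a,b\}$. Here $V_1\ne V$, by (F2) and (F3).

Otherwise, choose a 2-separation $(V_1,V_2)$ of $H$ with $V_1$ minimal. Write $V_1\cap V_2=\{a,b\}$ and put $B=H[V_1]+ab$. By (F2), $B$ is M-connected and $H[V_2]$ is rigid. Also, $B$ is 3-connected. Indeed, a 2-separation of $B$ would have $a$ and $b$ on one side, and its other side would contradict the minimality of $V_1$.

Write a configuration of $B$ as $(x,y)$, where $x$ collects the first coordinates and $y$ the second. Fix a generic $x$. By Lemma 9, the set of $y$ with $(x,y)\in Z(B)$ is algebraic of codimension at least two. Its complement is therefore connected, and it is invariant under $y\mapsto-y$.

Take a piecewise smooth path $y(t)$ in this complement with $y(1)=-y(0)$. Subtracting an affine function of $x$ at each time, we may assume $y_a(t)=y_b(t)=0$. By affine invariance,

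$$(x,\varepsilon y(t))\in\mathcal I(B)\qquad\text{for all }t\in[0,1],\ \varepsilon>0.\tag{6}$$

*Phase II: the rest of the formation.* Let $G_0$ be the union of a basis of each M-component. It is a Laman graph in which $X=V(H)$ is tight. Define $p^\circ$ by placing $V_1$ at $(x,0)$ and all other vertices generically. By Lemma 1, the matrix $R_X$ of $G_0$ is invertible at $p^\circ$. If $|V_2|\ge3$, the framework on $H[V_2]$ is infinitesimally rigid there.

Let $U$ be a ball about $p^\circ$ on which both properties persist. Let $\Omega$ be the open set of $q\in U$ whose restriction to $V_1$ belongs to $\mathcal I(B)$. Then $\Omega\subseteq\mathcal I(G)$. To check this, take a flex. If $|V_2|\geq3$, it is trivial on $V_2$ and hence satisfies the constraint of $ab$. In either case it is a flex of $B$, so it is trivial on all of $X$. After subtracting a trivial flex, invertibility of $R_X$ makes it zero.

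For $q$ near $p^\circ$, define $\iota(q)$ as follows. Reflect $V_1$ in the line through $q_a,q_b$, and keep $X\setminus V_1$ fixed. Move $V\setminus X$ to the unique nearby positions that restore the lengths of the edges of $G_0$ outside $H$. By the implicit function theorem, $\iota$ is continuous and $\iota(p^\circ)=p^\circ$.

The map $\iota$ preserves all edge lengths of $H$. The basis of any other M-component has independent rows at $p^\circ$, since it indexes rows of $R_X$. It is therefore infinitesimally rigid there, so that component is congruent in $q$ and $\iota(q)$. Thus $q$ and $\iota(q)$ are equivalent.

They are not congruent if $q\in\Omega$ is close to $p^\circ$. In that case $V_1$ is not collinear, so a congruence would have to be the reflection. But a vertex outside $V_1$ lies off the axis in $p^\circ$, and $\iota$ moves it only slightly.

*Phase III: the path.* Let $q^\varepsilon$ agree with $p^\circ$ outside $V_1$ and equal $(x,\varepsilon y(0))$ on $V_1$. For small $\varepsilon$, follow (6) and then move $V\setminus X$ along a straight segment. This joins $q^\varepsilon$ to $\iota(q^\varepsilon)$ inside $\Omega$. Since $\Omega$ is open and $\iota$ is continuous, every $q$ near $q^\varepsilon$ is also joined to $\iota(q)$ inside $\Omega$. ∎

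### 4.4 Main Result

**Theorem 1.** *Let $m=2$, and let $G$ be a rigid graph with $n\ge3$. Almost every target is protected if and only if $G$ is globally rigid or triangle-decomposable. More precisely:*

*(a) If $G\in\mathcal T$, every infinitesimally rigid target is protected. If $G$ is globally rigid, every generic target is protected.*

*(b) Otherwise, there is a configuration $p^\circ$ of distinct points such that every neighborhood $U$ of $p^\circ$ contains a nonempty open set of unprotected targets. Each of them is joined by a piecewise smooth path in $U\cap\mathcal I(G)$ to an equivalent, noncongruent configuration.*

*(c) If the graph in (b) is minimally rigid, the targets and paths can be chosen so that no three agents are ever collinear and $\lambda(q)\ge\lambda(q^*)$ throughout.*

**Proof.** The first statement in (a) is Lemma 4. For the second, any sequence with $\eta\to0$ is bounded up to translations. Its limit points are equivalent to $q^*$, and hence congruent to it.

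For minimally rigid graphs, (b) and (c) follow from Proposition 1 and Lemma 6. For all other graphs, (b) is Proposition 2. ∎

**Corollary 1.** *Let $G$ be as in Theorem 1(b). Fix the gains and performance bounds in (3), and let $\varepsilon>0$. There is a nonempty open set of targets $q^*$, each admitting a disturbance of finite duration with $\|\delta(t)\|\le\varepsilon$, for which the solution of (2)–(3) from $q(0)=q^*$:*

1. *satisfies the performance bounds and $\|\eta(t)\|\le\varepsilon$ for all $t\ge 0$;*
2. *remains infinitesimally rigid for all $t\geq0$;*
3. *comes to rest in finite time at a configuration that has $\eta=0$ and is not congruent to $q^*$.*

*If $G$ is minimally rigid, the properties in Theorem 1(c) can also be required of this solution.*

**Proof.** The functions $\rho_{ij}$ are bounded away from zero. We can therefore choose $U$ so small that, for all $q,q^*\in U$ and all $t$, the performance bounds hold, $\|\eta\|\le\varepsilon$, and $\|u(t,q)\|\le\varepsilon/2$.

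Traverse the path of Theorem 1 with speed at most $\varepsilon/2$, and remain at its endpoint afterwards. Call this motion $q(t)$, and set $\delta(t)=\dot q(t)-u(t,q(t))$. At the endpoint $\eta=0$, so $u=0$ and $\delta=0$. The law is locally Lipschitz inside the performance bounds. Hence $q(t)$ is the unique closed-loop solution. ∎

**Remark 1.** Corollary 1 is consistent with the local guarantees of [4], whose funnels must be sufficiently narrow for the given target. It shows that observing infinitesimal rigidity cannot certify that a funnel is narrow enough. For graphs in $\mathcal T$, by contrast, every transition from the chamber to an incorrect shape passes through a loss of rigidity.

**Remark 2.** On the paths in Theorem 1(c), no signed triangle area changes sign. Monitoring all these signs therefore does not detect the transition. Neither does any lower threshold on $\lambda$ that the target satisfies. This does not affect controllers that regulate the *values* of signed areas, as in [9,10], since they use additional information.

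**Remark 3.** Theorem 1(b) asserts that an open set of targets is unprotected, not that every target is. The incorrect shapes constructed in its proof are close to their targets. Section 6 gives examples in which they are far apart.

## 5 Extension to Three-Dimensional Formations

Now let $m=3$. The graphs of triangulated convex polyhedra are the maximal planar graphs with $n\ge4$, and they are minimally rigid [25]. Such a graph is *stacked* if it is obtained from $K_4$ by repeatedly inserting a vertex of degree three into a face.

The stacked graphs are exactly the chordal maximal planar graphs. We use two standard consequences. Gluing two stacked graphs along a face gives a stacked graph, and a stacked graph with $n\ge5$ has at least two vertices of degree three.

**Theorem 2.** *Let $m=3$, and let $G$ be maximal planar with $n\ge4$. If $G$ is stacked, every infinitesimally rigid target is protected. Otherwise $G$ is cuspidal, and the conclusions of Theorem 1(b,c) and Corollary 1 hold.*

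**Proof.** Suppose $G$ is stacked. Independence of the rows of $R$ forces every tetrahedron in its construction to be nondegenerate. Their orientations are thus constant on a chamber. All six edges of each tetrahedron belong to $G$, so edge lengths and orientations determine the shape one vertex at a time. The limit argument of Lemma 4 gives protection.

Suppose $G$ is not stacked. We prove by induction on $n$ that it is cuspidal. Lemma 6 and the proof of Corollary 1 then give the remaining assertions.

*Case I: $G$ has a separating triangle.* Split $G$ along it into two maximal planar graphs. One of them is not stacked, so it is cuspidal by induction. Place it at its cusp, and place the remaining vertices generically.

The shared triangle is nondegenerate. By affine invariance, the other graph is infinitesimally rigid, so its rigidity matrix with this triangle pinned is invertible. Lemma 2(i) applies.

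*Case II: $G$ has no separating triangle and $n\ge7$.* All degrees are at least four, and some vertex $c$ has degree at least five. Take a face $abc$, and let $d$ be the other common neighbor of $a$ and $b$. After merging parallel edges, $G'=G/ab$ is maximal planar and has at most one vertex of degree three, namely $d$. Hence it is not stacked, and it is cuspidal by induction.

We reverse the contraction as in Whiteley's vertex splitting [26]. Let $x$ denote the shape of $G'$, with $a$ at the merged vertex, and put $p_b=p_a+\varepsilon\zeta$. In $F_G$, subtract the components $ac,ad$ from $bc,bd$, respectively, and divide these differences by $\varepsilon$. Divide the component $ab$ by $\varepsilon^2$. As $\varepsilon\to0$, the resulting map converges with all derivatives to

$$\big(F_{G'}(x),\ 2(p_a-p_c)\cdot\zeta,\ 2(p_a-p_d)\cdot\zeta,\ \|\zeta\|^2\big).$$

At the cusp of $G'$ and for generic $\zeta$, the last three components have an invertible derivative in $\zeta$. Both parts of Lemma 2 now give a cusp of $F_G$. Genericity of $\zeta$ also excludes collinear triples.

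*Case III: $G$ has no separating triangle and $n\le6$.* All degrees are again at least four, so $G$ is the octahedron. Label its nonadjacent pairs $14$, $25$, $36$, and consider

$$p_1=(0,2,0),\quad p_2=(2,0,0),\quad p_3=0,$$

$$p_4=(1,0,0),\quad p_5=(0,1,0),\quad p_6=(1,1,1).$$

For nearby shapes, keep $p_3=0$, keep $p_2$ on the first axis, and keep $p_1$ in the horizontal plane. Let $z$ be the offset of $p_4$ from the line $p_3p_2$, and let $z'$ be the offset of $p_5$ from the line $p_3p_1$. Express both in orthonormal horizontal and vertical components.

Let $h$ collect the changes in the coordinates of $p_4,p_5$ along those lines and in the squared lengths of $12,13,23,16,26,45,46,56$. After a smooth change of target coordinates, $F_G=(h,\|z\|^2,\|z'\|^2)$.

A vector in $\ker dh$ fixes vertices $1,2,3$ and has the form

$$v_4=(0,z_1,z_2),\qquad v_5=(z_1',0,z_2'),\qquad v_6=\theta(1,1,0).$$

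The edges $45$, $46$ and $56$ impose $z_1'=-z_1$, $\theta=z_1+z_2$ and $\theta=z_1'+z_2'$. Therefore

$$L=\begin{pmatrix}-1&0\\2&1\end{pmatrix},$$

and all three conditions of Lemma 3 hold. The only collinear triples at $p$ are $234$ and $135$. Both become noncollinear at the nearby cusps, where $z,z'\neq0$. These configurations also span $\mathbb R^3$. ∎

## 6 Examples

### 6.1 An Extra Edge Can Destroy Protection

The pentagon simulated in [4] has edges $12,13,14,15,23,34,45$. It belongs to $\mathcal T$, with hinge triples $123$, $134$ and $145$. By Lemma 4, funnels of any width preserve the chamber, provided that all lengths they admit satisfy the strict triangle inequalities on these three triangles.

Now add the edge $24$, so that vertices $1,2,3,4$ form a $K_4$. Take a generic target with agents $1$ and $4$ on the first axis. Move the second coordinates $(y_2,y_3)$ of agents $2$ and $3$ to $(-y_2,-y_3)$ without passing through $(0,0)$, and keep all other coordinates fixed.

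The $K_4$ is never collinear, so the formation remains infinitesimally rigid. At the end all eight lengths are correct, but the $K_4$ has been reflected relative to agent $5$. Thus no generic target is protected after the edge is added.

### 6.2 A Large Transition in a Minimally Rigid Formation

Consider a triangular prism with oppositely oriented congruent triangles, a geometry studied for manipulators in [27]. Identify the plane with $\mathbb C$, and let $\omega=e^{2\pi\mathrm i/3}$. For $k=0,1,2$, place the agents at

$$a_k=\omega^k,\qquad b_k=t+e^{\mathrm i\theta}\omega^{-k},\qquad t=3e^{\mathrm i(\psi+\theta/2)}.$$

The edges are those of the two triangles and the three links $a_kb_k$. Expansion gives

$$|b_k-a_k|^2=|t|^2+2+2\operatorname{Re}(\omega^kW),$$

where

$$W=te^{-\mathrm i\theta}-\bar t-e^{\mathrm i\theta}=e^{-\mathrm i\theta/2}\big(6\mathrm i\sin\psi-e^{3\mathrm i\theta/2}\big).$$

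The three squared link lengths are in affine bijection with $(|t|^2,W)$. The formation is therefore infinitesimally rigid exactly when $W_\psi$ and $W_\theta$ are independent over $\mathbb R$. This is the condition

$$\cos\psi\,\big(3\sin\psi+\sin(3\theta/2)\big)\ne0.\tag{7}$$

Let $\psi_0=\arcsin(1/6)$, and move $(\psi,\theta)$ along the segments

$$(\psi_0,\pi/3)\to(\pi/6,\pi/3)\to(\pi/6,5\pi/3)\to(\psi_0,5\pi/3).$$

The second factor in (7) is at least $1/2$ throughout, and the first is positive. Agents in different triangles stay at least one unit apart. Also $|W|\le4$, so the squared-length errors relative to the initial configuration never exceed $8$.

At both endpoints $W=0$, and all three links have length $\sqrt{11}$. Yet the first triangle has stayed fixed while the center of the second has moved by $3\sqrt3$. The formation has reached a distant incorrect shape without a collision or a loss of infinitesimal rigidity.

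## 7 Conclusion

We determined when maintaining infinitesimal rigidity turns convergence of distance errors into convergence of shape. In the plane, it does so for almost every target exactly on globally rigid and triangle-decomposable graphs. Every other rigid graph has an open set of targets that admit an undetected change of shape, caused either by a cusp or by the reflection of a redundant subgraph. A design on such a graph needs an argument specific to its target, or additional sensing. In three dimensions we obtained the classification for maximal planar graphs only. General spatial graphs remain open, as does a description of all protected targets for a given graph outside the two planar classes.
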